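# What Does $\ell_\infty$ Stationarity Ask of the Inputs? A Proof of the Collapse Theorem by Linear Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Habani, Refael and Lindenbaum (2026) show that the stationarity condition at a nondegenerate KKT point of the $\ell_\infty$ max-margin problem has too few equations to identify the training set to first order. Under two further hypotheses, they apply the constant-rank theorem twice to obtain a manifold of alternative inputs. We give a simpler proof by solving for the multipliers. The equations are linear in the multipliers, and nondegeneracy says exactly that their coefficient matrix has full row rank. Inverting one submatrix therefore writes the solution set as a graph in which all input coordinates are free. The proof uses no constant-rank, implicit function or inverse function theorem. It also removes the constant-rank hypothesis and shows that *every* sufficiently small perturbation of the on-margin inputs is consistent with stationarity.

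## 1 Introduction

The weights of a trained classifier can reveal its training examples. Haim et al. (2022) recover images by searching for inputs and multipliers that satisfy the Karush–Kuhn–Tucker (KKT) stationarity condition of a max-margin problem. The norm in that problem depends on the optimizer, and for an idealized form of Adam it is the $\ell_\infty$ norm (Gronich and Vardi, 2026a). How strongly does stationarity restrict the inputs in this geometry?

The main theorem of Habani et al. (2026, Theorem A.10), which we call the *collapse theorem*, addresses this question. With $n_I$ on-margin examples in $\mathbb R^d$, a nondegenerate KKT point imposes at most $n_I$ equations on $n_I(d+1)$ unknowns. Given a constant-rank hypothesis and a sign condition, the solutions form a manifold, and their inputs include families of dimension at least $n_I(d-1)$.

The original proof treats the equations as a general nonlinear system. It constructs the solution manifold abstractly, then needs a second argument to bound the dimension lost when the multipliers are projected away. We instead fix the inputs and solve the remaining linear system. The inputs become coordinates on the solution set, so the manifold and its projection are read off from one formula.

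**Our contributions are:** (i) a restatement of nondegeneracy as full row rank of the linear system for the multipliers (Section 3); (ii) an elementary proof of the whole collapse theorem, with fewer hypotheses and with input dimension $n_Id$ in place of $n_I(d-1)$ (Section 4, Appendix A.2); (iii) an extension to the full KKT system (§4.2) and examples showing that the new statement is sharp (Section 5).

## 2 Related Work

**Ambiguity in reconstruction.** The closest work is Habani et al. (2026), whose proof of the collapse theorem is the only earlier one we know of. The setting and the cone formulation below are theirs. For Euclidean margins and two-layer ReLU networks, Refael et al. (2025) construct alternative training sets by merging and splitting examples. For two-layer networks with weight decay, Tansley and Cartis (2026, Proposition 3.4) obtain a manifold of alternative datasets when a reduced Jacobian is assumed to have full row rank.

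**Linear elimination, and $\ell_\infty$ geometry.** Our tool is classical. Fixing an invertible submatrix and following the basic variables as the data move is the method of sensitivity analysis in linear programming (see, e.g., Freund, 1984). Eliminating linear unknowns also underlies variable projection (Golub and Pereyra, 1973), which Tansley and Cartis (2026), among others, use to implement reconstruction attacks. Our equation count parallels a known fact: under $M$ independent linear equations, some $\ell_\infty$-minimal solution has at most $M-1$ coordinates of nonmaximal magnitude (Studer et al., 2014, Lemma 1, building on Cadzow and Fuchs). What we add is the observation that the hypothesis of the collapse theorem already supplies the invertible submatrix.

### 2.1 Preliminaries: notation and the collapse theorem

**The margin problem.** Let $f(x;\theta)$ be a model with input $x\in\mathbb R^d$, $d\ge1$, and parameters $\theta\in\mathbb R^p$, differentiable in $\theta$ wherever we evaluate it. For training data $(x_i^\star,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, consider

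$$
\min_\theta\ \tfrac12\|\theta\|_\infty^2\quad\text{s.t.}\quad y_if(x_i^\star;\theta)\ge1\ \text{ for all } i. \tag{P}
$$

Fix a KKT point $\theta\ne0$ with multipliers $\lambda_i^\star\ge0$. Thus $\theta$ is feasible, $\lambda_i^\star=0$ whenever constraint $i$ is slack, and

$$
\sum_i\lambda_i^\star g_i(x_i^\star)\in\partial\big(\tfrac12\|\theta\|_\infty^2\big),\qquad g_i(x):=y_i\nabla_\theta f(x;\theta).
$$

For homogeneous models, $\theta\neq0$ follows from feasibility. We do not otherwise need homogeneity.

**The attacker's unknowns.** Put $I=\{i:\lambda_i^\star>0\}$ and $n_I=|I|$. The weights and labels are fixed, and candidates outside $I$ keep multiplier zero. The unknowns are $z=(X,\lambda)$, where $X=(x_i)_{i\in I}\in\mathbb R^{n_Id}$ and $\lambda=(\lambda_i)_{i\in I}$. Their true value is $z^\star=(X^\star,\lambda^\star)$, and the *residual* is

$$
r(z)=\sum_{i\in I}\lambda_i\,g_i(x_i).
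$$

**The target cone.** Let $A=\{j:|\theta_j|=\|\theta\|_\infty\}$, $s=|A|$ and $q=p-s$, and let $e_j$ denote the standard basis vectors. The subdifferential of a maximum of finitely many differentiable convex functions is the convex hull of the gradients of those attaining the maximum (Hiriart-Urruty and Lemaréchal, 2001, §D.4.3). Applied to $\max_j\frac12\theta_j^2$, this gives

$$
\partial\big(\tfrac12\|\theta\|_\infty^2\big)=\operatorname{conv}\{\theta_je_j:j\in A\}. \tag{1}
$$

This set generates the cone

$$
C=\{v\in\mathbb R^p:\ v_j=0\text{ for }j\notin A,\ \ \theta_jv_j\ge0\text{ for }j\in A\}, \tag{2}
$$

which has codimension $q$. Up to a positive rescaling of $\lambda$, stationarity means $r(z)\in C^\circ:=C\setminus\{0\}$. In particular $r(z^\star)\in C^\circ$, so $I\ne\emptyset$.

Let $P:\mathbb R^p\to\mathbb R^q$ delete the coordinates in $A$, and put $\Phi(z)=Pr(z)$. The equalities in (2) then read $\Phi(z)=0$. Habani et al. call $z^\star$ *regularly first-order identifiable* if $\operatorname{rank}D\Phi(z^\star)=n_I(d+1)-1$.

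**Assumption 2.1 (Nondegeneracy and smoothness).** *The vectors $e_j$ ($j\in A$) together with $g_i(x_i^\star)$ ($i\in I$) span $\mathbb R^p$, and $r$ is $C^1$ near $z^\star$.*

**The statement to be proved.** In addition to Assumption 2.1, Habani et al. assume strict complementarity, meaning that $I$ is exactly the set of on-margin examples. Their theorem makes three assertions.

1. $s\ge p-n_I$, so $\operatorname{codim}C\le n_I$.
2. $\operatorname{rank}D\Phi(z^\star)\le n_I$, so regular first-order identifiability fails when $n_Id\ge2$.
3. Suppose also that $D\Phi$ has constant rank near $z^\star$ and that $r_j(z^\star)\ne0$ for all $j\in A$. Then the points near $z^\star$ with $\lambda>0$ and $r(z)\in C^\circ$ form a $C^1$ manifold through $z^\star$ of dimension at least $n_Id$. Its projection to the inputs contains $C^1$ manifolds of dimension at least $n_I(d-1)$ arbitrarily close to $X^\star$.

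## 3 A Linear System for the Multipliers

Let $G(X)$ be the $q\times n_I$ matrix with columns $Pg_i(x_i)$, $i\in I$. By the definition of the residual,

$$
\Phi(X,\lambda)=G(X)\lambda. \tag{3}
$$

**Lemma 3.1 (Nondegeneracy is full row rank).** *The span condition of Assumption 2.1 holds if and only if $\operatorname{rank}G(X^\star)=q$.*

We may therefore choose $q$ columns that are independent at $X^\star$ and list them first. Write $G(X)=[\,B(X)\ \ E(X)\,]$ with $B$ square, and split $\lambda=(u,t)\in\mathbb R^q\times\mathbb R^{n_I-q}$ accordingly. Wherever $B(X)$ is invertible,

$$
\boxed{\ \Phi(X,u,t)=0\iff u=h(X,t):=-B(X)^{-1}E(X)\,t.\ } \tag{4}
$$

The $q$ equations determine $q$ of the multipliers and leave $X$ free. If $q=0$, then $u$ is absent, the empty matrix $B$ counts as invertible, and both sides of (4) hold trivially.

## 4 How Free Are the Inputs?

### 4.1 The collapse theorem

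**Theorem 4.1 (Collapse of the $\ell_\infty$ constraint, strong form).** *Let Assumption 2.1 hold.*

*(i) $\operatorname{codim}C=q\le n_I-1$.*

*(ii) $\operatorname{rank}D\Phi(z)=q$ for all $z$ near $z^\star$, and $z^\star$ is not regularly first-order identifiable.*

*(iii) Suppose that $r_j(z^\star)\ne0$ for all $j\in A$. For every sufficiently small open neighborhood $V$ of $z^\star$, the set*

$$
\mathcal M=\{z\in V:\ \lambda>0,\ r(z)\in C^\circ\}
$$

*is a $C^1$ manifold through $z^\star$ of dimension $n_I(d+1)-q\ge n_Id+1$. Its projection to the inputs is an open neighborhood of $X^\star$ in $\mathbb R^{n_Id}$.*

The proof is in Appendix A.2. Parts (i)–(iii) imply assertions 1–3 of §2.1, respectively. For the last claim of assertion 3, note that every small open ball around $X^\star$ lies in the projection and is a manifold of dimension $n_Id\ge n_I(d-1)$. Constant rank is now a conclusion, and neither strict complementarity nor $n_Id\ge2$ is needed.

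**Comparison with the original proof.** Assertions 1 and 2 are short dimension counts in both treatments, and we keep the original observation that strict signs persist by continuity. The simplification is in assertion 3. There Habani et al. take four steps:

- apply the constant-rank theorem to $\Phi$;
- bound the kernel of the input projection on the tangent spaces of the resulting manifold;
- pass to points where that projection has maximal rank;
- apply the constant-rank theorem again, to the projection.

Formula (4) replaces all four.

### 4.2 A consequence for the full KKT system

Habani et al. restrict their conclusions to stationarity. Since stationarity allows all nearby inputs, we can also choose the inputs to preserve the margins.

**Corollary 4.2 (Ambiguity of the full KKT system).** *Under the hypotheses of Theorem 4.1(iii), let $X$ be sufficiently close to $X^\star$, with $y_if(x_i;\theta)=1$ for all $i\in I$. Then $\theta$ remains a KKT point of (P) when $x_i^\star$ is replaced by $x_i$ for all $i\in I$. If $f(\cdot;\theta)$ is $C^1$ near each $x_i^\star$, $i\in I$, with $\nabla_xf(x_i^\star;\theta)\neq0$, these $X$ form a $C^1$ manifold of dimension $n_I(d-1)$ near $X^\star$.*

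## 5 Examples

**The bounds are attained.** Let $p=d=n\ge2$ and $f(x;\theta)=\langle\theta,x\rangle$. Choose $v_1,\dots,v_n$ that span $\mathbb R^{n-1}$ and sum to zero. Set $x_i^\star=(1,v_i)$, $y_i=1$, $\lambda_i^\star=1/n$ and $\theta=e_1$. All margins equal $1$ and $r(z^\star)=e_1$, so $\theta$ is a KKT point with $A=\{1\}$. The columns of $G(X^\star)$ are the $v_i$, so all hypotheses of Theorem 4.1 hold. Here $q=n_I-1$ and $\dim\mathcal M=n_Id+1$.

**The span and sign conditions are both needed in (iii).** Let $f(x;\theta)=\theta_1-\theta_2\|x\|_2^2$, with the single example $x^\star=0$, $y=1$ and $\lambda^\star=1$. Then $r(x,\lambda)=\lambda(1,-\|x\|_2^2)$, and both $(1,1)$ and $(1,0)$ are KKT points.

- At $\theta=(1,1)$, the span condition holds but $r_2(z^\star)=0$. The cone $C$ is the nonnegative quadrant.
- At $\theta=(1,0)$, the sign condition holds but the span condition fails. The cone $C$ is the ray through $e_1$.

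In both cases $\lambda>0$ and $r(x,\lambda)\in C^\circ$ force $x=0$, so stationarity determines the input.

## 6 Discussion

Under the span and sign conditions, the multipliers can compensate for any small change of the inputs. Stationarity then places no local restriction on the data, and requiring the full KKT conditions still lets each input move independently along its margin level set.

These are local statements about exact KKT points, and they are not a privacy guarantee. We do not show that a network trained with Adam meets the hypotheses. Indeed, Adam's margin bias itself depends on the learning-rate schedule (Gronich and Vardi, 2026b).

## Appendix A: Proofs

### A.1 Full row rank (Lemma 3.1)

*Proof.* The map $P$ is onto, with kernel $\operatorname{span}\{e_j:j\in A\}$. Hence the $g_i(x_i^\star)$ together with this kernel span $\mathbb R^p$ exactly when their images span $\mathbb R^q$. These images are the columns of $G(X^\star)$. ∎

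### A.2 Collapse (Theorem 4.1)

*Proof.* *(i)* The matrix $G(X^\star)$ has rank $q$, and its kernel contains $\lambda^\star\neq0$. So it has more than $q$ columns, that is, $q\le n_I-1$.

*(ii)* With all other unknowns held at $z^\star$, the residual is $\lambda_i^\star g_i(x_i)$ plus a constant. As $\lambda_i^\star>0$, each $g_i$ is $C^1$ near $x_i^\star$. Choose an open neighborhood $U$ of $X^\star$ on which $G$ is $C^1$ and $\det B\ne0$. For $X\in U$, the Jacobian $D\Phi$ has $q$ rows and contains the invertible block $\partial_u\Phi=B(X)$. Its rank is therefore $q$, and $q\le n_I-1<n_I(d+1)-1$.

*(iii)* The open conditions

$$
X\in U,\qquad \lambda>0,\qquad \theta_jr_j(z)>0\ \text{ for all }j\in A
$$

hold at $z^\star$, and hence throughout every sufficiently small $V$. On such a $V$, (2) shows that $r(z)\in C^\circ$ if and only if $\Phi(z)=0$. By (4), $\mathcal M$ is thus the graph of the $C^1$ function $h$ over the open set

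$$
\Omega=\{(X,t)\in U\times\mathbb R^{n_I-q}:\ (X,h(X,t),t)\in V\}.
$$

So $\mathcal M$, which contains $z^\star$, is a $C^1$ manifold of dimension $n_Id+n_I-q\ge n_Id+1$. Its projection to the inputs is the image of $\Omega$ under $(X,t)\mapsto X$, which is open and contains $X^\star$. ∎

### A.3 The full KKT system (Corollary 4.2)

*Proof.* For $X$ near $X^\star$, Theorem 4.1(iii) gives $\lambda>0$ with $r(X,\lambda)\in C^\circ$. Rescale $\lambda$ by a positive factor so that the residual lies in the set (1), and give multiplier zero to the examples outside $I$. This establishes stationarity and dual feasibility. The examples in $I$ have margin $1$ and the others are unchanged, so primal feasibility and complementary slackness also hold.

Under the gradient hypothesis, each set $\{x:y_if(x;\theta)=1\}$ is a regular level set near $x_i^\star$, and hence a $C^1$ hypersurface there. The product of these $n_I$ hypersurfaces has dimension $n_I(d-1)$. ∎
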